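# Nearly Instance-Optimal Active Covering of Thick Classes in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active covering asks for all positive examples in an i.i.d. pool of size $n$, using few label queries. Earlier work bounds the cost of particular learners on regular densities in $\mathbb R^D$. We study the best possible cost on each individual distribution, in any separable metric space. We assume only *thickness*: every ball centered in the positive support has a positive fraction of at least $\theta$.

We give an explicit cost formula and a polynomial-time learner that, given $\theta$, stops by itself and misses a positive example with probability at most $\delta$. For $\delta\le\min\{1/n,0.01\}$ and every thick distribution, its excess cost is within an absolute constant factor of that of any streaming learner with the same guarantee. The factor tends to 1 when $\log(1/\delta)/\log n\to\infty$. Against fully adaptive learners, measured by their largest cost on pools of size at most $n$, it loses a factor $O(\log n)$. On smooth, strictly thick distributions in $\mathbb R^D$, with $D\ge2$ and $\log n\ll\log(1/\delta)\ll n$, we determine the optimal cost up to a factor $D/(D-1)+o(1)$. We also give a parameter-free learner for the setting with an external stopping signal.

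**KEYWORDS:** Active Covering, Instance Optimality, Isotonic Regression.

## 1 INTRODUCTION

In fraud detection or disease testing, the aim is to find every positive case, and each inspection of a negative case is an expense. Jiang and Rostamizadeh [9] formalized this task as active covering. Their active learner queries the example closest to a known positive, and it wastes $\tilde O(n^{(D-1)/D})$ queries under global bounds on the densities. Bateni, Esfandiari, HosseinGhorban and Montaseri [4] multiply the distance by $f(x)^{1/D}$, where $f$ is the density. Their learner DAA attains the same rate under local regularity conditions and performs better in experiments. They ask whether another distance function could remove the regularity condition on $f$.

Behind this question lie two more basic ones. Which distance function is the right one, and how many queries does a given distribution require? Neither paper proves a lower bound for general learners. Their rate is also close to linear in high dimension, and it does not distinguish easy distributions from hard ones.

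We address both questions with one quantity. The *depth* $K(x)$ is the Kullback–Leibler divergence from the true distribution to the closest thick distribution under which $x$ can be positive. A streaming learner must keep querying examples at $x$ for about $\log(1/\delta)/K(x)$ steps. An isotonic regression of the labels on their distance from $x$ shows when it may stop. Near a smooth boundary, $K(x)^{1/D}$ is asymptotically proportional to the density-adjusted distance of [4], which explains that choice. On other distributions the two can be very different.

### 1.1 Problem Setting

Let $(\mathcal X,d)$ be a separable metric space with closed balls $B(x,r)$. The pool $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{0,1\}$. Labels are hidden until queried. We write $P(B)=\Pr(X\in B)$ and $P^y(B)=\Pr(X\in B,Y=y)$. The support of $P^1$ is $\mathcal X_+$. Logarithms are natural.

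**Definition 1 (Excess Query Cost).** *The excess query cost $C_A$ of a learner $A$ is the number of examples outside $\mathcal X_+$ that it queries.*

The cost in [4, 9] is the total number of queries minus $nP(\mathcal X_+)$. Its expectation is at most $\mathbb E[C_A]$, and Remark 16 gives a converse.

**Assumption 2 (Thickness).** *Fix $\theta\in(0,1/2]$. Call $P$ thick at $x$ if $P^1(B(x,r))\ge\theta P(B(x,r))$ for all $r\ge0$. We assume that $P$ is thick, meaning thick at every $x\in\mathcal X_+$.*

This condition rules out isolated positives. For a suitable $\theta$ it follows from Assumption 2 of [4], and also from the assumptions of [9]. It allows label noise, and it requires no density, dimension, connectivity or boundary regularity.

**Definition 3.** *A learner is $\delta$-reliable if it stops by itself and, under every thick distribution, queries all positive examples with probability at least $1-\delta$. It is streaming if it decides whether to query $X_i$ using only $X_1,\dots,X_i$ and the earlier answers.*

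A general learner sees the whole unlabeled pool and queries adaptively in any order. All learners may be randomized.

### 1.2 Our Contributions

For $q\in[0,\theta]$ and $y\in[0,1]$, let
$$\ell(q,y)=y\log\frac q\theta+(1-y)\log\frac{1-q}{1-\theta},\qquad \mathrm{kl}(q\|\theta)=\ell(q,q),$$
with $0\log0=0$.

**Definition 4.** *The depth of $x$ is*
$$K(x)=\sup_q\ \mathbb E\,\ell\big(q(d(x,X)),Y\big),$$
*where $q$ ranges over nondecreasing functions $[0,\infty)\to[0,\theta]$. Let $F(u)=P\{x\notin\mathcal X_+:K(x)\le u\}$ and*
$$\Gamma(n,L)=\int_{\mathcal X\setminus\mathcal X_+}\min\Big\{n,\frac L{K(x)}\Big\}\,dP(x)=\int_0^nF(L/t)\,dt.$$

The supremum can be restricted to countably many positive continuous functions, so $K$ is Borel. Throughout, $L=\log(1/\delta)$.

Section 2 analyzes the Likelihood-Adjusted Streaming (LAS) learner.

**Theorem 5.** *Let $\lambda=\big(\sqrt{\log(n/\delta)}+\sqrt{\log(en)}\big)^2$. Given $\theta$ and $\lambda$, LAS is $\delta$-reliable, and*
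$$\mathbb E[C_{\rm LAS}]\le\Gamma(n,\lambda+9).$$

Section 3 proves lower bounds at every thick distribution. They hold even for a reliable learner that is designed for that distribution.

**Theorem 6.** *Let $P$ be thick, $\delta\le0.01$, and $\gamma=\max\{1/16,\ 1-4L^{-1/3}\}$.*

1. *Every $\delta$-reliable streaming learner has $\mathbb E[C_A]\ge\gamma\,\Gamma(n,\gamma L)$.*
2. *Every $\delta$-reliable learner has $\mathbb E[C_A]\ge\gamma\,nF(\gamma L/n)$.*

Together they give our main result.

**Corollary 7.** *Let $P$ be thick, $\delta\le0.01$, and $\beta=(\lambda+9)/(\gamma^2L)$.*

1. *Every $\delta$-reliable streaming learner $A$ satisfies $\mathbb E[C_{\rm LAS}]\le\beta\,\mathbb E[C_A]$.*
2. *Take any $\delta$-reliable learners for the pool sizes $m\le n$, with expected excess costs $W_m$ under $P$. Then*
$$\mathbb E[C_{\rm LAS}]\le\beta\Big(1+\sum_{m\le n}\frac{W_m}m\Big).$$

*The factor $\beta$ is bounded by an absolute constant if $\delta\le1/n$. It tends to 1 as $L/\log n\to\infty$.*

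*Proof.* For $c\ge1$ we have $\Gamma(n,cL)\le c\,\Gamma(n,L)$. Also, $\Gamma(n,\gamma L)\le1+\sum_{m\le n}F(\gamma L/m)$. Now apply Theorems 5 and 6. □

For $\delta\le1/n$, the second bound is $O(\log n)(1+\max_{m\le n}W_m)$. If $W_m=O(m^a)$ for a fixed $a>0$, it is $O(n^a)$, with no logarithmic loss.

The main theorems of [4, 9] concern *externally stopped* learners, which keep querying until they are told that all positives have been found. Such a learner could have $\mathcal X_+$ built in, so we use the local minimax benchmark
$$\mathcal M_m(P)=\inf_A\ \sup\big\{\mathbb E_Q[C_A]: Q\text{ thick},\ \mathrm{KL}(P\|Q)\le3/m\big\}.$$
Here $A$ is externally stopped, runs on pools of size $m$, and may depend on $P$. Section 4 presents the Likelihood-Adjusted Adaptive (LAA) learner, which has no parameters.

**Theorem 8.** *For every $\theta\in(0,1/2]$ and every $P$ that is thick for this $\theta$, the externally stopped learner LAA satisfies*
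$$\mathbb E[C_{\rm LAA}]\le\Gamma\big(n,6\log(en)+9\big)+1\le O(\log^2n)\Big(\frac1\theta+\max_{2\le m\le n}\mathcal M_m(P)\Big).$$
*The implied constant is absolute.*

Section 5 evaluates the depth on smooth distributions.

**Theorem 9.** *Let $\mathcal X=\mathbb R^D$ with $D\ge2$. Let $\mathcal X_+$ be a compact domain with $C^2$ boundary, and let $Y=\mathbf 1\{X\in\mathcal X_+\}$. Suppose that $X$ has a continuous density $f$ that is positive on $\mathcal X_+$, and that Assumption 2 holds with some $\theta'>\theta$. There is $\kappa=\kappa(D,\theta)>0$ such that*
$$K(x)=(\kappa+o(1))\,f(x)\,d(x,\mathcal X_+)^D\quad\text{uniformly as }d(x,\mathcal X_+)\downarrow0.$$
*Suppose also that $L/\log n\to\infty$ and $L/n\to0$, and put*
$$\Lambda=\Big(\int_{\partial\mathcal X_+}f^{\frac{D-1}D}\Big)\,n^{\frac{D-1}D}\,(L/\kappa)^{\frac1D}.$$
*Then every $\delta$-reliable learner has $\mathbb E[C_A]\ge(1-o(1))\Lambda$, while $\mathbb E[C_{\rm LAS}]\le\big(\frac D{D-1}+o(1)\big)\Lambda$.*

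The integral is the surface area of $\mathcal X_+$ after lengths are rescaled by $f^{1/D}$, as in [4].

None of Theorems 5, 6 and 8 needs the density condition of [4]. The rate $n^{(D-1)/D}$, however, does not survive its removal if the other assumptions are kept as stated. Appendix A proves the following.

**Proposition 10.** *For every externally stopped learner and every large $n$, there is a distribution with a density on $\mathbb R^2$ on which $\mathbb E[C_A]=\Omega(n)$. It has connected $\mathcal X_+$ and satisfies Assumptions 2 and 4 of [4] with absolute constants.*

### 1.3 Preliminaries

Fix $x$ and any distribution $P$, and put $R=d(x,X)$. Let $p=p(R)$ be the isotonic regression of $Y$ on $R$ [11]. That is, $p$ minimizes $\mathbb E(Y-p)^2$ over nondecreasing functions with values in $[0,1]$. It exists by Helly's selection theorem. By truncation, it is also optimal among all bounded nondecreasing functions. Perturbing it to $p+\epsilon g$, and to $p\pm\epsilon\psi(p)$ for Lipschitz $\psi$, gives
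$$\mathbb E[(Y-p)g(R)]\le0\ \text{ for bounded nondecreasing }g,\qquad\mathbb E[Y\mid p]=p.\tag{1}$$
Define
$$q_x=\min\{p,\theta\},\qquad Z=\ell(q_x,Y),\qquad w=\theta\Pr(p=0).$$
Since $Y=0$ almost surely on $\{p=0\}$, the variable $Z$ is almost surely finite.

**Lemma 11.** *We have $K(x)=\mathbb EZ=\mathbb E\,\mathrm{kl}(q_x\|\theta)$. Moreover,*
$$Z\le\log2,\quad\mathbb Ee^{-Z}=1-w,\quad\mathbb EZ^2\le3K(x),\quad\mathbb Ee^{-Z/2}\le1-K(x)/8.$$

*Proof.* The function $\ell(q,y)$ is affine in $y$, with a slope that increases in $q$. For nondecreasing $q$ bounded away from zero, (1) therefore gives $\mathbb E\ell(q,Y)\le\mathbb E\ell(q,p)$. The maximum of $\ell(\cdot,p)$ on $[0,\theta]$ is $\mathrm{kl}(q_x\|\theta)$, attained at $q_x$. For general $q$, use
$$\ell(q,y)\le\ell(\max\{q,\epsilon\},y)-\log(1-\epsilon)\tag{2}$$
and let $\epsilon\to0$. Hence $K(x)\le\mathbb E\,\mathrm{kl}(q_x\|\theta)$. By (1) the right side equals $\mathbb EZ$, which is at most $K(x)$.

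Next, $Z\le-\log(1-\theta)\le\log2$. By (1), $\mathbb E[e^{-Z}\mid p]$ equals 1 when $p>0$ and $1-\theta$ when $p=0$. Thus $\mathbb Ee^{-Z}=1-w$, and
$$K(x)=\mathbb E[Z+e^{-Z}-1]+w.$$
For $z\le\log2$ we have
$$z^2/3\le z+e^{-z}-1\le4(1-e^{-z/2})^2.$$
The first inequality holds because $(z+e^{-z}-1)/z^2$ decreases in $z$. For the second, put $v=e^{-z/2}\ge2^{-1/2}$ and use $v-1-\log v\le(1-v)^2/v$. The first inequality gives $\mathbb EZ^2\le3K(x)$. The second gives $K(x)\le4(2-w-2\mathbb Ee^{-Z/2})+w\le8(1-\mathbb Ee^{-Z/2})$. □

Taking $q=0$ below $d(x,\mathcal X_+)$ and $q=\theta$ elsewhere gives
$$K(x)\ge\theta\,P\{z:d(x,z)<d(x,\mathcal X_+)\}.\tag{3}$$
So $K>0$ almost everywhere outside $\mathcal X_+$. By dominated convergence, our upper bounds are $o(n)$ on every fixed thick distribution when $L=o(n)$.

For a labeled list $(x_j,y_j)_{j\le t}$, define the statistic
$$T_\theta\big(x;(x_j,y_j)_{j\le t}\big)=\sup_q\sum_{j\le t}\ell\big(q(d(x,x_j)),y_j\big),$$
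with $q$ as in Definition 4. We use two properties.

* Changing a label from 1 to 0 cannot decrease $T_\theta$, since $\ell(q,1)\le0\le\ell(q,0)$.
* Lemma 11, applied to the empirical distribution, gives $T_\theta=\sum_j\mathrm{kl}(\min\{\hat p_j,\theta\}\|\theta)$, where $\hat p$ is the isotonic fit. So $T_\theta$ is continuous and nondecreasing in $\theta$, and it tends to 0 as $\theta\to0$.

Sorting and the pool-adjacent-violators algorithm [11] compute $T_\theta$ from the distances in time $O(t\log t)$.

### 1.4 Other Related Work

The lower bounds in [9] concern two specific learners, the passive and the offline one. The termination rule in [4] takes a bound on the excess cost as input. Anthony and Salehzadeh Nobari [2] show that, without structural assumptions, certifying fewer than $k$ missed positives among $N$ excluded items takes $\Omega(N/k)$ labels. Sabato et al. [12] study the learning of hypothesis classes when only negative labels are charged.

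Chaudhuri and Dasgupta [5] prove distribution-dependent bounds for the $k$-nearest-neighbor classifier in metric spaces. The closest relative of our depth is the *advantage* of Balsubramani et al. [3], which scores a point by the mass and label bias of a ball around it. Dasgupta and Freund [7] give instance-dependent upper bounds for active learning by sampling balls at many scales.

Several of our tools are borrowed. Skipping streamed examples whose labels are already implied goes back to Cohn et al. [6]. Lower bounds through the closest alternative distribution follow Lai and Robbins [10], and the index of LAA resembles KL-UCB [8]. The block computation in Lemma 12 is the classical description of the convex minorant of a random walk, due to Sparre Andersen and Spitzer; see [13] and [1, Corollary 4].

## 2 LIKELIHOOD-ADJUSTED STREAMING LEARNER

LAS queries an example unless the earlier examples give strong evidence that $P$ is not thick there. It records skipped examples as negative. Its running time is $O(n^2\log n)$.

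> **Algorithm 1** Likelihood-Adjusted Streaming Learner (LAS)
>
> **Input** Examples $X_1,\dots,X_n$, thickness $\theta$, threshold $\lambda$.
>
> For $i=1,\dots,n$:
> 1. If $T_\theta(X_i;(X_j,\hat Y_j)_{j<i})\le\lambda$, query $X_i$ and set $\hat Y_i=Y_i$.
> 2. Otherwise set $\hat Y_i=0$.

The first lemma bounds the price of maximizing over all monotone $q$. The bound does not depend on the space.

**Lemma 12.** *Let $P$ be thick at $x$, and compute $T=T_\theta(x;\cdot)$ from $t\le n$ independent draws from $P$. With $H=\log(en)$ and $\lambda>H$,*
$$\Pr(T>\lambda)\le\exp\big(-(\sqrt\lambda-\sqrt H)^2\big).$$

*Proof.* We first reduce to independent labels of bias $\theta$. Write $\theta_1=\theta$ and $\theta_0=1-\theta$. For $y\in\{0,1\}$ put
$$v_y=P^y(\mathcal X)/\theta_y,\qquad r_y(v)=\inf\{r:P^y(B(x,r))\ge\theta_yv\}.$$
Thickness at $x$ gives $v_1\ge v_0$, and $r_1\le r_0$ on $(0,v_0)$. We can generate $(R,Y)$ by drawing $Y$, drawing $V$ uniformly from $(0,v_Y)$, and setting $R=r_Y(V)$.

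Delete the examples with $V\ge v_0$, all of which are positive. Move each remaining positive example from distance $r_1(V)$ to distance $r_0(V)$. Neither step decreases $T$, because $\ell(q,1)$ is nonpositive and increasing in $q$. On $(0,v_0)$, the pair $(V,Y)$ has density $\theta_y$. So, given the number $N\le n$ of remaining examples, their labels $Y'_1,\dots,Y'_N$ in order of $V$ are i.i.d. Bernoulli($\theta$). Furthermore,
$$T\le T^*:=\sup_{0<q_1\le\dots\le q_N\le\theta}\ \sum_j\ell(q_j,Y'_j).$$

Now condition on $N$, and attach independent uniform variables $U_j$ to break ties. The *key* of a block of consecutive indices is the mean of $(Y'_j,U_j)$ over the block. Keys are ordered lexicographically, and distinct blocks almost surely have distinct keys. A block is *primitive* if each of its proper prefixes has a larger key. Repeatedly removing the prefix of smallest key splits the sequence into primitive blocks with increasing keys.

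Consider a primitive block of length $k$ and label mean $\bar y$. The partial sums of $Y'_j-\bar y$ on it are nonnegative and end at zero. Summation by parts gives
$$\sum_j\ell(q_j,Y'_j)\le\sum_j\ell(q_j,\bar y)\le G:=k\,\mathrm{kl}(\min\{\bar y,\theta\}\|\theta).$$
For a fixed block, Chernoff's bound gives $\Pr(G\ge u)\le e^{-u}$. Hence $\mathbb Ee^{sG}\le M:=1/(1-s)$ for $0<s<1$.

At most one of the $k$ cyclic shifts of a block is primitive. Indeed, if both $ab$ and $ba$ were primitive, the keys of $a$ and $b$ would both exceed their weighted average. Cyclic shifts preserve the key, the value $G$, and the distribution. So requiring a block to be primitive contributes a factor of at most $1/k$.

Sum over the possible lengths $k_1,\dots,k_j$ of the blocks. Fixed disjoint blocks are independent, so symmetrizing over their order turns the requirement of increasing keys into a factor $1/j!$. Therefore
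$$\mathbb Ee^{sT^*}\le\sum_j\frac1{j!}\sum_{k_1+\dots+k_j=N}\ \prod_{i\le j}\frac M{k_i}=[z^N](1-z)^{-M}=\prod_{i=1}^N\Big(1+\frac{M-1}i\Big)\le e^{(M-1)H}.$$
Markov's inequality with $s=1-\sqrt{H/\lambda}$ finishes the proof. □

Let $T_i=T_\theta(X_i;(X_j,Y_j)_{j<i})$ be the statistic computed from the true labels.

**Lemma 13.** *For $\lambda>0$, the expected number of $i\le n$ with $X_i\notin\mathcal X_+$ and $T_i\le\lambda$ is at most $\Gamma(n,\lambda+9)$.*

*Proof.* Fix $x$ with $K=K(x)>0$, and let $S_t$ be a random walk with steps distributed as $Z$. Given $X_i=x$, the choice $q=q_x$ shows that $T_i$ is at least a copy of $S_{i-1}$. It thus suffices to prove $\sum_{t\ge0}\Pr(S_t\le\lambda)\le(\lambda+9)/K$.

Let $\tau$ be the first time that $S_t>\lambda$. Steps are at most $\log2$, so Wald's identity, applied to truncations of $\tau$, gives $\mathbb E\tau\le(\lambda+\log2)/K$. By Lemma 11, the expected number of later times with $S_t\le\lambda$ is at most
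$$\sum_{t\ge1}\Pr(S_t<0)\le\sum_{t\ge1}(\mathbb Ee^{-Z/2})^t\le8/K.$$
Adding the two bounds proves the claim. Take the minimum with $n$ and integrate over $x\notin\mathcal X_+$. □

*Proof of Theorem 5.* By separability, positive examples lie in $\mathcal X_+$ almost surely. Condition on $(X_i,Y_i)$, apply Lemma 12, and take a union bound. With probability at least $1-\delta$, every positive example has $T_i\le\lambda$. On this event, induction on $i$ shows that $\hat Y_i=Y_i$ for all $i$, so no positive is missed.

On every outcome we have $\hat Y_j\le Y_j$. The statistic used by LAS is therefore at least $T_i$, and every queried example has $T_i\le\lambda$. Lemma 13 bounds the cost. □

## 3 LOWER BOUNDS

We need the cheapest change to $P$ that allows a positive example at $x$. The change must also preserve thickness at all other positive points, whose balls may overlap those of $x$ arbitrarily. The isotonic regression gives a change that only adds positive mass and removes negative mass, so this requirement holds automatically.

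Let $\Delta_x$ be the point mass at $(x,1)$, and define
$$Q_x=e^{-Z}P+w\Delta_x,\qquad Q_{x,m}=\Big(1-\frac1m\Big)Q_x+\frac1m\Delta_x.$$
These are probability measures by Lemma 11. We call a draw from the second component of $Q_{x,m}$ *planted*.

**Lemma 14.** *If $P$ is thick, then $Q_{x,m}$ is thick, and its positive support is $\mathcal X_+\cup\{x\}$. Moreover, $K(x)$ is the infimum of $\mathrm{KL}(P\|Q)$ over the thick $Q$ whose positive support contains $x$.*

*Proof.* Write $q=q_x$. The weight $e^{-Z}$ is $\theta/q\ge1$ on positives and $(1-\theta)/(1-q)\le1$ on negatives. This gives the support, and thickness at all points of $\mathcal X_+$.

For $B=B(x,r)$,
$$Q_x^1(B)-\theta Q_x(B)=(1-\theta)w+\mathbb E[(Y-\theta)e^{-Z};\,R\le r].$$
On $\{q=0\}$ the integrand is $-\theta(1-\theta)$, so this event contributes at least $-(1-\theta)w$. On $\{q>0\}$,
$$(Y-\theta)e^{-Z}=\theta(1-\theta)\frac{Y-q}{q(1-q)}.$$
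Since $q\le1/2$, the function $h=\min\{M,1/(q(1-q))\}\mathbf 1\{R\le r\}$ is nonincreasing in $R$ for each $M>0$. By $q\le p$ and (1),
$$\mathbb E[(Y-q)h]\ge\mathbb E[(Y-p)h]\ge0.$$
Also, $Y-q=0$ almost surely on $\{q=0\}$. Let $M\to\infty$. Since $e^{-Z}$ is integrable, dominated convergence shows that $\{q>0\}$ contributes a nonnegative amount. Thus $Q_x$ is thick at $x$, and so is $Q_{x,m}$.

For $m\ge2$, the inequality $Q_{x,m}\ge(1-1/m)e^{-Z}P$ gives
$$\mathrm{KL}(P\|Q_{x,m})\le K(x)+2/m.\tag{4}$$
Conversely, let $Q$ be thick at $x$. We have $e^Z=1-(\theta-q)(Y-\theta)/(\theta(1-\theta))$, and $\theta-q$ is a nonnegative mixture of indicators of balls around $x$. Hence $\mathbb E_Qe^Z\le1$. The variational inequality for KL gives $\mathrm{KL}(P\|Q)\ge\mathbb E_PZ-\log\mathbb E_Qe^Z\ge K(x)$. □

**Lemma 15.** *Let $\varphi\in[0,1]$ be a function of $t$ i.i.d. labeled examples, let $K=K(x)$, and let $a>tK$. Then*
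$$\mathbb E_P\varphi\le e^a\,\mathbb E_{Q_x}\varphi+\frac{3tK}{(a-tK)^2}.$$

*Proof.* Let $S_t$ be the sum of $Z$ over the examples. Since $Q_x\ge e^{-Z}P$, we have $\mathbb E_P[\varphi;S_t\le a]\le e^a\mathbb E_{Q_x}\varphi$. Lemma 11 and Chebyshev's inequality bound $\Pr_P(S_t>a)$ by the last term. □

*Proof of Theorem 6.* Let $\varphi_i$ be the probability that the learner never queries example $i$ when $X_i=x$, as a function of the other labeled examples. It does not depend on $Y_i$. We have
$$\mathbb E[C_A]=\int_{\mathcal X\setminus\mathcal X_+}\sum_{i\le n}(1-\mathbb E_P\varphi_i)\,dP(x).\tag{5}$$
Fix $x\notin\mathcal X_+$ and write $K=K(x)$.

For part 1, let $m=\min\{n,\lfloor\gamma L/K\rfloor+1\}$, and let $E_i$ be the event that example $i$ is the first planted one. For part 2, assume $K\le\gamma L/n$, let $m=n$, and let $E_i$ be the event that example $i$ is the only planted one.

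In both cases $(m-1)K\le\gamma L$, and $\varphi_i$ depends on at most $m-1$ examples for $i\le m$. Under $Q_{x,m}$, the events $E_1,\dots,E_m$ are disjoint, and each has probability at least $1/(em)$. Given $E_i$, the arguments of $\varphi_i$ are i.i.d. from $Q_x$, and skipping example $i$ is a failure. Lemma 14 and reliability give
$$\frac1m\sum_{i\le m}\mathbb E_{Q_x}\varphi_i\le e\delta.\tag{6}$$
By Lemma 15, for every $a>\gamma L$,
$$\frac1m\sum_{i\le m}\mathbb E_P\varphi_i\le e^{1+a-L}+\frac{3\gamma L}{(a-\gamma L)^2}.$$

If $\gamma=1/16$, take $a=L/2$. The bound is then at most $e/10+1/L<1/2$. Otherwise $\gamma=1-4\epsilon$ with $\epsilon=L^{-1/3}$, and we take $a=(1-\epsilon)L$. The bound is then at most $e^{1-1/\epsilon^2}+\epsilon/3\le\epsilon^2+\epsilon/3\le4\epsilon$.

In either case $\sum_{i\le m}(1-\mathbb E_P\varphi_i)\ge\gamma m$. In part 1 we have $m\ge\min\{n,\gamma L/K\}$. Substituting into (5) proves both parts. □

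**Remark 16.** For $x\in\mathcal X_+$, the distribution $(1-1/n)P+\Delta_x/n$ is thick. The argument for (6) then shows that a reliable learner skips at most $e\delta n$ examples in $\mathcal X_+$ in expectation. Theorem 6 therefore holds for the cost of [4, 9] up to an additive $e\delta n$.

**Remark 17.** The atoms are not essential. If $P$ has a bounded density on $\mathbb R^D$, Theorem 6 needs reliability only under thick distributions with densities. To see this, replace $\Delta_x$ by a uniform positive mass on $B(x,\eta)$.

For small $\eta$, thickness holds at each center in $B(x,\eta)$. Balls of radius at least $2\eta$ contain all of this mass, and the slack $(1-\theta)/m$ absorbs the shift of center, by continuity of translation in $L^1$. Smaller balls have at least a $4^{-D}$ fraction of their volume in $B(x,\eta)$, where the positive density tends to infinity. The proof now bounds the skipping probability averaged over $B(x,\eta)$, and Lebesgue differentiation gives the bound at almost every $x$.

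## 4 LIKELIHOOD-ADJUSTED ADAPTIVE LEARNER

LAA is greedy, like DAA. It ranks each example by the largest thickness that the data have not ruled out.

> **Algorithm 2** Likelihood-Adjusted Adaptive Learner (LAA)
>
> **Input** Examples $X_1,\dots,X_n$.
>
> Set $\lambda=6\log(en)$ and $\hat Y_j=0$ for all $j$. Repeat until stopped:
> 1. For each unqueried $i$, let $\hat\theta_i$ be the largest $\vartheta\le1/2$ with $T_\vartheta(X_i;(X_j,\hat Y_j)_{j<i})\le\lambda$.
> 2. Query an example $i$ of largest $\hat\theta_i$, and set $\hat Y_i=Y_i$.

*Proof of Theorem 8.* Since $(\sqrt6-1)^2>2$, Lemma 12 shows that, with probability at least $1-1/n$, all positives have $T_i\le\lambda$. Assume this event.

While some positive is unqueried, consider the one of smallest index. All recorded labels before it are correct, so its value $\hat\theta$ is at least $\theta$. The selected example $i$ therefore has $\hat\theta_i\ge\theta$ as well. Monotonicity of the statistic in $\theta$ and in the labels gives $T_i\le\lambda$. Lemma 13 now yields the first inequality, with the exceptional event contributing at most 1.

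For the second inequality, note that
$$\Gamma(n,\lambda+9)\le(\lambda+9)\Big(2+\sum_{m=2}^nF(1/m)\Big).$$
It suffices to show that $\mu:=(m-1)F(1/m)$ is $O(\mathcal M_m(P)+1/\theta)$. We may assume $\mu\ge16$.

Fix a learner, and let $U=\{x\notin\mathcal X_+:K(x)\le1/m\}$. Draw $m-1$ examples from $P$ and a point $x$ from $P(\cdot\mid U)$. Insert $(x,1)$ at a uniformly random position. Let $N$ be the number of other examples in $U$, all of which are negative. Let $J$ be the number of negative examples in $U$ queried before the inserted one.

Given the unlabeled pool and the labels outside $U$, the inserted example is uniform among the $N+1$ examples in $U$. Until it is queried, the answers do not depend on which one it is. So $J$ is uniform on $\{0,\dots,N\}$. Chebyshev's inequality gives $\Pr(N\ge\mu/2)\ge3/4$, and hence $\Pr(J\ge\mu/4)\ge3/8$. Fix an $x\in U$ for which this holds conditionally on $x$.

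Now draw the other $m-1$ examples from $Q_x$ instead. By Lemma 15 with $a=6$, the probability that $J\ge\mu/4$ is at least $e^{-6}(3/8-3/25)\ge e^{-6}/4$. Under $Q_{x,m}$, exactly one example is planted with probability at least $1/e$. The learner therefore queries at least $e^{-7}\mu/16$ negative examples in $U$ in expectation.

All of these count as excess, except those located at $x$ itself. By (3), the expected number of negatives at $x$ is at most $mP(\{x\})\le1/\theta$. By Lemma 14 and (4), $Q_{x,m}$ is admissible in the definition of $\mathcal M_m(P)$. Thus $\mathcal M_m(P)\ge e^{-7}\mu/16-1/\theta$. □

## 5 RELATION TO THE DENSITY-ADJUSTED DISTANCE

*Proof of Theorem 9.* Write $\rho=d(x,\mathcal X_+)>0$, and let $y\in\mathcal X_+$ be closest to $x$. Note that $\theta<\theta'\le1/2$. We claim that there is $b>1$ such that, for all small $\rho$,
$$P^1(B(x,r))\ge\theta P(B(x,r))\quad\text{whenever }r\ge b\rho.\tag{7}$$

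Choose $b$ large and $r_0$ small. For $b\rho\le r\le r_0$, the density is nearly constant on $B(x,r)$. The boundary is nearly flat there and passes within $r/b$ of $x$. So the positive fraction is close to $1/2$ and exceeds $\theta$.

For $r>r_0$, the value of $P^1-\theta P$ on $B(y,r)$ is at least $(\theta'-\theta)P(B(y,r_0))$, which is bounded away from zero. Moving the center to $x$ changes this value by $o(1)$ uniformly, by continuity of translation in $L^1$. This proves (7).

The set $\{p<\theta\}$ is an open or closed ball around $x$, possibly of infinite radius. It has positive mass because $K(x)>0$. By (1), $P^1-\theta P$ is negative on it, so (7) bounds its radius by $b\rho$. Hence
$$K(x)=\sup_q\mathbb E[\ell(q(R),Y);\,R\le b\rho].$$

Rescale $B(x,b\rho)$ to $B(0,b)$, rotate $y$ to the first unit vector, and divide the measure by $f(x)\rho^D$. The resulting labeled measure converges in total variation, uniformly in $x$, to Lebesgue measure with labels $\mathbf 1\{z_1\ge1\}$. The supremum converges too. Indeed, by (2), imposing $q\ge\epsilon$ changes it by $O(\epsilon)$, and $\ell$ is bounded for such $q$. Thus
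$$\frac{K(x)}{f(x)\rho^D}\to\kappa:=\sup_q\int_{B(0,b)}\ell\big(q(|z|),\mathbf 1\{z_1\ge1\}\big)\,dz.$$
The left side does not involve $b$. So $\kappa$ is the same for all large $b$, and it depends only on $D$ and $\theta$. It is positive by (3).

Fix a small $\rho_0>0$. If $\rho\ge\rho_0$, the ball in (3) contains an open ball of radius $\rho_0$ that touches $\partial\mathcal X_+$. So $K$ is bounded away from zero on $\{\rho\ge\rho_0\}$. For small $u$, the set defining $F(u)$ is therefore a thin layer along the boundary. Integrating in normal coordinates gives
$$F(u)=(1+o(1))\int_{\partial\mathcal X_+}f\cdot\Big(\frac u{\kappa f}\Big)^{1/D}\qquad(u\to0).$$
In the stated regime, $\gamma\to1$ and $\lambda+9=(1+o(1))L$. Theorem 6(2) gives the lower bound. Theorem 5 gives the upper bound, since $\int_0^nt^{-1/D}dt=\frac D{D-1}n^{(D-1)/D}$. □

**Remark 18.** Theorem 8 recovers the rate of [4] under the assumptions of that paper, whose notation we use here. Suppose $K(x)\le u$ with $u$ small. By (3) and their Assumption 3, applied at $x$ and $y$, we get $\alpha^2\mu_yv_D\rho^D\le u/\theta$. Their Assumption 4 then gives $F(u)=O(u^{1/D})$. Hence $\mathbb E[C_{\rm LAA}]=O(n^{(D-1)/D}\log^{1/D}n)$ for $D\ge2$.

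**Example 19.** The depth can be much more informative than the nearest positive. Take two clusters of $n^3$ points each, with distance $3/2$ within a cluster and 2 across clusters. Add a hub at distance 1 from all other points. Give the hub mass $0.1$, and spread mass $0.45$ uniformly over each cluster. The hub and one cluster are positive, and the other cluster is negative.

This distribution is thick for $\theta=1/2$. Every negative point has depth at least $0.55\,\mathrm{kl}(\frac2{11}\|\frac12)>0.1$, so LAA has expected excess cost $O(\log n)$.

In contrast, a random initial sample contains the hub with constant probability. After that, every unseen point is at distance 1 from the known positives, and the two clusters have equal local densities. A learner that ranks by these two quantities, breaking ties at random, has expected excess cost $\Omega(n)$.

## 6 CONCLUSION

For thick distributions, the cost of active covering is governed by the distribution of the depth, and isotonic regression turns the depth into a learner. The density-adjusted distance is its leading term near a smooth boundary.

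Our lower bounds concern learners that rely on thickness alone. A learner that may assume more, such as convexity, could be cheaper. Three gaps remain. The general comparison with fully adaptive learners involves smaller pool sizes. For constant $\delta$, the factor $\beta$ is of order $\log n$. Finally, we do not know whether adaptivity can gain the factor $D/(D-1)$ in Theorem 9. We have not evaluated the learners experimentally.

## REFERENCES

[1] J. Abramson and J. Pitman. 2011. Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing* 20. arXiv:1011.3262.

[2] M. Anthony and K. Salehzadeh Nobari. 2026. Finite-sample coverage audits for high-recall candidate generation: Certification and learning-theoretic design. arXiv:2607.21480.

[3] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. 2019. An adaptive nearest neighbor rule for classification. In *NeurIPS*.

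[4] M. Bateni, H. Esfandiari, S. HosseinGhorban, and A. Montaseri. 2024. Improved active covering via density-based space transformation. In *KDD*.

[5] K. Chaudhuri and S. Dasgupta. 2014. Rates of convergence for nearest neighbor classification. In *NeurIPS*.

[6] D. Cohn, L. Atlas, and R. Ladner. 1994. Improving generalization with active learning. *Machine Learning* 15, 201–221.

[7] S. Dasgupta and Y. Freund. 2023. Active learning using region-based sampling. arXiv:2303.02721.

[8] A. Garivier and O. Cappé. 2011. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*.

[9] H. Jiang and A. Rostamizadeh. 2021. Active covering. In *ICML*, 5013–5022.

[10] T. L. Lai and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

[11] T. Robertson, F. T. Wright, and R. L. Dykstra. 1988. *Order Restricted Statistical Inference*. Wiley.

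[12] S. Sabato, A. Sarwate, and N. Srebro. 2013. Auditing: Active learning with outcome-dependent query costs. In *NeurIPS*.

[13] F. Spitzer. 1956. A combinatorial lemma and its application to probability theory. *Transactions of the AMS* 82, 323–339.

## A PROOF OF PROPOSITION 10

*Proof.* We construct distributions with compact, connected $\mathcal X_+$, with both labels of constant probability, and with two further properties.

* (a) Every ball of mass at most $1/3$ centered in $\mathcal X_+$ has at least as much positive as negative mass.
* (b) For $\phi\le1/3$, the union of all balls of mass at most $\phi$ centered in $\mathcal X_+$ has negative mass at most $\phi$.

Property (a) gives Assumption 2 of [4] with $\phi_0=1/3$. Property (b) gives their Assumption 4, because the balls in that assumption have mass at most $\phi$.

Let $t_1=1/10$ and $t_{j+1}=t_j^5$. For $j\le n$ put $z_j=(t_j^2,0)$ and $x_j=(t_j^2,t_j)$. For a hidden index $i$, let $\Sigma_i$ be the union of the segments $[0,z_1]$ and $[z_i,x_i]$. We claim that for all $v\in\Sigma_i$ and $k\ne i$,
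$$|v-x_k|>|v|,\quad\text{or else}\quad k>i\ \text{ and }\ |v-x_k|>|v-z_j|\ \text{ for all }i\le j<k.\tag{8}$$

If $v=(s,0)$, then $|v-x_k|^2-|v|^2=t_k^2(1+t_k^2-2s)>0$. Now let $v\in[z_i,x_i]$, so that $|v|\le2t_i$. For $k<i$ we have $|x_k|>2|v|$, which gives the first alternative. For $i\le j<k$ we have
$$|v-z_j|^2\le|v|^2-t_j^4<|v|^2-t_j^5\le|v|^2-2|v||x_k|\le|v-x_k|^2.$$
This proves (8). By compactness, for a small $\eta>0$ these strict inequalities persist when each point, including the origin, moves by at most $\eta$.

Spread the following masses uniformly:

* $1/(8n)$ on each of the discs $B(x_j,\eta)$ and $B(z_j,\eta)$;
* $1/4$ on the $\eta$-neighborhood of $[0,z_1]$;
* $n^{-2}$ on the $\eta$-neighborhood of $[z_i,x_i]$;
* $1/2-n^{-2}$ on $B(0,\eta)$.

The discs $B(x_k,\eta)$ with $k\ne i$ are negative, and everything else is positive. Then $\mathcal X_+$ is the closed $\eta$-neighborhood of $\Sigma_i$.

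A ball of mass at most $\phi\le1/3$ centered in $\mathcal X_+$ cannot contain $B(0,\eta)$. By (8), it meets only negative discs of index greater than $i$. If $k$ is the largest such index, the ball contains the discs around $z_i,\dots,z_{k-1}$. Its positive mass is thus at least $(k-i)/(8n)$, and its negative mass is at most this value. This proves (a). It also shows $k-i\le8n\phi$, which proves (b).

Finally, choose $i$ uniformly at random. Except with probability $1/n$, the unlabeled pool can be coupled with one that is independent of $i$, by moving the mass $n^{-2}$ to $B(0,\eta)$. With constant probability, that pool meets $\Omega(n)$ of the discs $B(x_k,\eta)$, including the one of index $i$. The positive disc is then uniform among the occupied ones, and only queries in these discs reveal anything about it. The learner therefore queries $\Omega(n)$ negative discs in expectation. Some value of $i$ attains this bound. □
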